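# When Can the Optimal Permuted Regenerative Estimator Be Computed?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging a regenerative estimator over all rearrangements of the sample path of a finite Markov chain gives the minimum-variance unbiased estimator of its mean. We determine when this average can be computed exactly. Consider the expectation of a fixed rational-valued function of the labels seen during a cycle, where the input specifies which states are labeled. If the function is a constant plus a cycle reward plus signed areas, one matrix inversion suffices. For every other function the problem is #P-hard in the worst case, already for two cycles. The averaged regenerative variance estimator is also #P-hard.

For that estimator, and for cycle moments of fixed order, we give an algorithm using $2^{O(q)}n^{1+o(1)}$ arithmetic operations on a path of length $n$ with $q$ distinct transitions. The exponential factor is necessary under the counting exponential time hypothesis. On a minor-closed class of transition graphs, these estimators are computable in polynomial time if the class omits a planar graph, and are #P-hard otherwise.

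## 1 INTRODUCTION

A regenerative simulation cuts a sample path at its returns to a state $v$ and averages over the resulting cycles. Returns to other states carry information that this procedure ignores. Calvin and Nakayama (1997, 1998) recovered some of it by averaging over permutations of the cycles of a second state. The mean is unchanged and the variance cannot increase. They noted that the method depends on being able to evaluate the average, and they evaluated it for the second moment of a cycle reward and for the regenerative variance estimator.

The natural goal is to use every state. Calvin and Nakayama (2000) treated more than two regeneration sequences, including all states of a birth–death chain. Calvin, Glynn, and Nakayama (1999) established minimum-variance unbiasedness of multiple-regeneration estimators for finite chains. The semi-regenerative estimators of Calvin, Glynn, and Nakayama (2006) are easy to compute for many states, but are biased in general. Grünewälder and Obermayer (2011) studied the analogous optimal estimator of a value function. To our knowledge, the complexity of the optimal estimator for a general chain has not been determined, even for the second moment.

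In this paper we classify all fixed rational-valued functions of the labels seen in a cycle. Apart from rewards, the only tractable ones (unless #P has polynomial-time algorithms) are signed areas, for which the optimal estimator turns out to be the plug-in estimator. Higher moments and hitting probabilities are #P-hard. We then show that moments and the variance estimator can be computed with almost linearly many arithmetic operations for any fixed number of permuted states. They can also be computed in polynomial time for chains of bounded treewidth, which extends the birth–death case.

Behind these results is a theorem on Eulerian tours of digraphs. The BEST theorem counts such tours by a determinant (van Aardenne-Ehrenfest and de Bruijn 1951). We show that the expected *sign* of the order in which given arcs occur is a Pfaffian. Every fixed statistic of that order outside the span of such signs is #P-hard. Skew-symmetric matrices attached to a single tour were used earlier for counting and sampling by Macris and Pulé (1996), Jonsson (2002), and Anari (2026). Counting *undirected* tours is #P-hard (Brightwell and Winkler 2005; Ge and Štefankovič 2012).

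Our lower bounds concern exact evaluation in the worst case. Uniform tours can be sampled in polynomial time (Kandel et al. 1996; Anari 2026), so Monte Carlo approximation of the average remains available.

Section 2 defines the estimator and states the classification. Sections 3 and 4 prove its two halves. Section 5 treats the regenerative variance, Section 6 gives the algorithms, and Section 7 contains a small example.

## 2 THE FULLY PERMUTED ESTIMATOR

Let $X$ be an irreducible Markov chain on a finite set $S$. Start it at $v$ and run it for a fixed number $m$ of $v$-cycles, obtaining $X_0,\dots,X_n$. Let $N_{xy}$ count the transitions from $x$ to $y$, and put $N_x=\sum_yN_{xy}$. We write $E_*$ for conditional expectation given $N$.

Let $D$ be the digraph on the visited states with $N_{xy}$ distinguishable arcs from $x$ to $y$. An arc $e$ has tail $e^-$ and head $e^+$. A *tour* is an ordering of all arcs into a closed walk from $v$. All paths with counts $N$ are equally likely, and each corresponds to $\prod N_{xy}!$ tours. Hence $E_*$ is the uniform average over tours. By the BEST theorem, the number of tours is

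$$\operatorname{eul}(D)=m\,\operatorname{arb}(D)\prod_x(N_x-1)!,$$

where $\operatorname{arb}(D)$, the number of spanning trees directed toward $v$, is a determinant.

Permuting the cycles of any state preserves $N$, so $E_*$ reduces variance at least as much as any such permutation. In fact $N$ is complete for the family of positive transition matrices. To see this, take a small positive matrix $z$. Let $\eta(y)$ be the total $z$-weight of walks from $y$ to their first visit to $v$, with $\eta(v)=1$, and let $\zeta$ be the total weight of $v$-cycles. Dividing row $v$ of $(z_{xy}\eta(y)/\eta(x))$ by $\zeta$ gives a stochastic matrix under which a path has probability $z^N/\zeta^m$. An unbiased estimator of zero based on $N$ therefore gives a power series vanishing on an open set, and so is zero. By the Lehmann–Scheffé theorem, applying $E_*$ to a square-integrable statistic gives the minimum-variance unbiased estimator of its mean.

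Fix a finite alphabet $A$ and a function $F$ from finite words over $A$ to $\mathbb Q$. Some states other than $v$ carry labels in $A$, and the remaining states are unlabeled. Let $w_k$ be the sequence of labels seen in cycle $k$. The performance measure and its *fully permuted estimator* are

$$\alpha=E[F(w_1)],\qquad \tilde\alpha=E_*\Big[\frac1m\sum_{k=1}^mF(w_k)\Big].$$

**Example 1** With one letter, $F(w)=|w|^p$ gives the $p$th moment of the number of visits to a set during a cycle. The function $F(w)=1\{|w|>0\}$ gives the probability of reaching that set before regenerating.

**Example 2** With letters $a,b$, let $F$ count the pairs in which an $a$ precedes a $b$, minus the pairs in which a $b$ precedes an $a$. This is twice the signed area between the planar curve of cumulative visit counts and its chord.

We say that $F$ has *area type* if

$$F(a_1\cdots a_l)=c+\sum_i\varphi(a_i)+\sum_{i<j}\beta(a_i,a_j),\qquad \beta(a,b)=-\beta(b,a). \tag{1}$$

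We regard $\varphi$ and $\beta$ as functions of states, vanishing when an argument is unlabeled.

Put $\hat P(x,y)=N_{xy}/N_x$. Let $G$ be the inverse of the restriction of $I-\hat P$ to the visited states other than $v$, and set $G(x,y)=0$ if $x=v$ or $y=v$.

In the following theorem the input is the labeled path, written out in full, so the state space may vary. Hardness is under polynomial-time Turing reductions. The counting exponential time hypothesis, #ETH, asserts that counting solutions of 3-CNF formulas takes time exponential in the number of variables.

**Theorem 1** *Fix $A$ and $F$.*

*(a) If $F$ has the form (1), then for every $m\ge1$,*

$$\tilde\alpha=c+\frac1m\sum_xN_x\varphi(x)+\frac1m\sum_{x,y}N_xG(x,y)\beta(x,y). \tag{2}$$

*(b) Otherwise, for every fixed $m\ge2$, computing $\tilde\alpha$ is #P-hard, and under #ETH it cannot be done in time $2^{o(n)}$.*

*(c) For $m=2$, the #P-hardness in (b) persists for nearest-neighbor paths in $\mathbb Z^2$ that leave each site at most twice.*

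The right side of (2) is the value of $\alpha$ for the chain $\hat P$. Thus the plug-in estimator of an expected signed area is exactly unbiased.

The companion result concerns the whole tour. Mark distinct arcs $e_1,\dots,e_k$. A tour lists their indices in some order. For $J\subseteq\{1,\dots,k\}$ of even size, let $\operatorname{sgn}_J$ be the sign of the permutation in which the members of $J$ appear, with $\operatorname{sgn}_\emptyset=1$. Define

$$\gamma(e,f)=\frac{G(e^+,f^-)}{N_{f^-}},\qquad \Omega(e,f)=\gamma(e,f)-\gamma(f,e).$$

**Theorem 2** *(a) For every $J$ of even size,*

$$E_*[\operatorname{sgn}_J]=\operatorname{Pf}\big(\Omega(e_i,e_j)\big)_{i,j\in J}. \tag{3}$$

*(b) Fix $k$ and a rational-valued function $h$ of the order. If $h$ is not a linear combination of the functions $\operatorname{sgn}_J$, then computing $E_*[h]$ from $D$, $v$, and the marked arcs is #P-hard.*

In particular, the probability that two arcs occur in a given order is computable in polynomial time. For three arcs it is #P-hard.

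## 3 THE EXACT FORMULAS

**Proof of Theorem 2(a).** Add a loop $e_0$ at $v$. Independently at each vertex, choose a uniform bijection from incoming arcs to outgoing arcs. These bijections form a permutation of the arcs. Let $\Pi$ be its matrix and put $K=E\Pi$. The outcomes in which the permutation is a single cycle correspond to the tours of $D$, read from $e_0$.

*Step 1: the expectation of each minor of $\Pi$ is the same minor of $K$.* Group rows by head and columns by tail. Then $\Pi$ is block diagonal, with independent uniform permutation matrices as blocks, so it suffices to treat one block. Minors of order zero or one are immediate. A minor of higher order has mean zero, because exchanging two of its rows preserves the law. The same minor of the constant mean block is also zero.

*Step 2: a linear combination of minors.* For an invertible matrix $M$ indexed by the arcs of $D$, put

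$$\Psi_J(M)=\det M\cdot\operatorname{Pf}\big((M^{-1}-M^{-\mathsf T})_J\big).$$

If $H$ has order $2j$, then in the exterior algebra

$$\Big(\sum_{a,b}H_{ab}\,\xi_a\wedge\xi_b\Big)^j=j!\operatorname{Pf}(H-H^{\mathsf T})\,\xi_1\wedge\cdots\wedge\xi_{2j}.$$

Expanding the left side writes the Pfaffian as a signed sum of $j\times j$ minors of $H$. By Jacobi's identity for minors of an inverse, $\Psi_J(M)$ is therefore a fixed linear combination of minors of $M$. This defines it for singular $M$ too.

Let a prime denote deletion of row and column $e_0$. Every minor of $I-\Pi'$ is a fixed linear combination of minors of $\Pi$. Step 1 gives

$$E\,\Psi_J(I-\Pi')=\Psi_J(I-K'). \tag{4}$$

*Step 3: only tours contribute.* Let $M=I-\Pi'$. If the permutation is a single cycle, then $\det M=1$, and $M^{-1}(e,f)$ indicates that $e=f$ or $e$ precedes $f$. The skew-symmetric matrix with ones above the diagonal has Pfaffian 1, so $\Psi_J(M)=\operatorname{sgn}_J$.

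Otherwise, let $y$ be the indicator of a cycle avoiding $e_0$. Then $My=M^{\mathsf T}y=0$. Let $R$ be the orthogonal projection onto $y$, and consider $M+\delta(I-R)+\varepsilon R$, which is invertible for small nonzero $\delta,\varepsilon$. Its determinant is proportional to $\varepsilon$. Its inverse depends on $\varepsilon$ only through the symmetric term $R/\varepsilon$. Letting $\varepsilon\to0$ and then $\delta\to0$ shows that $\Psi_J(M)=0$.

Dividing (4) by its case $J=\emptyset$ now gives

$$E_*[\operatorname{sgn}_J]=\operatorname{Pf}\big((H-H^{\mathsf T})_J\big),\qquad H=(I-K')^{-1}.$$

*Step 4: evaluation of $H$.* The entry $H(e,f)$ is the mean number of uses of $f$ by a random walk started with $e$ and stopped at $e_0$. Until it first arrives at $v$, this mean is $1\{e=f\}+\gamma(e,f)$. The walk then makes on average $m$ excursions before choosing $e_0$. Each uses $f$ on average $1/m$ times, since the uniform measure on arcs is stationary. Thus $H(e,f)=1\{e=f\}+\gamma(e,f)+1$, which proves (3). ∎

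**Proof of Theorem 1(a).** The constant and reward terms are determined by $N$. For the area term, reverse the order of the $m$ cycles while keeping each cycle intact. This preserves the uniform law and negates the sum of $\beta(X_i,X_j)$ over pairs $i<j$ in different cycles. We may therefore sum over all pairs $i<j<n$. By (3) with $|J|=2$, the expected sum is

$$\frac12\sum_{e,f}\beta(e^-,f^-)\Omega(e,f)=\sum_{e,f}\beta(e^-,f^-)\gamma(e,f)=\sum_{x,y}\beta(x,y)N_x(\hat PG)(x,y).$$

Away from $v$ we have $\hat PG=G-I$, and $\beta(x,x)=0$. This proves (2). ∎

## 4 HARDNESS OF THE OTHER ESTIMATORS

A *network* is a digraph with $k$ numbered input arcs having no tail and $k$ numbered output arcs having no head, in which indegree equals outdegree at every vertex. A *routing* pairs incoming with outgoing arcs at every vertex without creating a closed trail. It joins input $i$ to output $\pi(i)$ for some $\pi\in S_k$. For a network $\Gamma$, let $Z(\Gamma)\in\mathbb Q[S_k]$ be the sum of these permutations over all routings. We extend functions on $S_k$ linearly.

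Cutting $D$ open at $v$ gives a network with $m$ inputs. A tour is a routing together with an ordering of its $m$ trails. Therefore

$$\Theta(D):=\sum_{\text{routings}}\ \sum_{k=1}^mF(w_k)=\frac{\operatorname{eul}(D)}{(m-1)!}\,\tilde\alpha. \tag{5}$$

Any connected balanced digraph containing $v$ arises from a path, which can be found in polynomial time. A disconnected one has no routings. An algorithm for $\tilde\alpha$ thus computes $\Theta$ in both cases.

We use two known results. Computing the permanent of a 0–1 matrix is #P-hard (Valiant 1979). Under #ETH it cannot be done in time $2^{o(r)}$ for $r\times r$ matrices with $O(r)$ ones (Curticapean 2018).

Let $V=\{\mathrm{id},(12)(34),(13)(24),(14)(23)\}$, a normal subgroup of $S_4$.

**Lemma 1** *Fix $\ell:S_4\to\mathbb Q$ having different sums over two cosets of $V$ of the same parity. The permanent of an $r\times r$ 0–1 matrix with $s$ ones can be computed in polynomial time from $O(r)$ values $\ell(Z(\Gamma))$, on networks with $O(s)$ arcs.*

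**Proof.** *Step 1: passing to a character.* Let $\chi$ equal $2$ on $V$, $-1$ on 3-cycles, and $0$ on odd permutations. By assumption there are a permutation $\rho$ and a 3-cycle $c$ with $\ell(\rho y)\ne0$, where $y=(1-c)\sum_{\pi\in V}\pi$. For every $Z\in\mathbb Q[S_4]$,

$$\sum_{g\in S_4}\ell(\rho y\,gZg^{-1})=12\,\chi(Z)\,\ell(\rho y). \tag{6}$$

It suffices to check this when $Z$ is a permutation. The product $y\pi$ depends only on the image of $\pi$ in $S_4/V\cong S_3$. In $\mathbb Q[S_3]$ we have $(1-c)(c+c^2)=-(1-c)$, and $1-c$ annihilates the sum of the three transpositions. So $y\sum_g gZg^{-1}$ equals $24y$, $-12y$, or $0$ in the three cases, as required.

Renumbering inputs and outputs multiplies $Z(\Gamma)$ on either side by arbitrary permutations. By (6), a bounded number of evaluations of $\ell$ gives $\chi(Z(\Gamma))$.

*Step 2: two vertices.* Take a red vertex carrying inputs and outputs 1, 2 and a blue vertex carrying inputs and outputs 3, 4. Join them by $h$ arcs in each direction. Add $a-h$ loops at red and $b-h$ loops at blue.

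Fix a permutation sending $j$ red inputs to blue outputs. To route it, first distribute $h-j$ round trips among the four trails, then assign the joining arcs, and finally insert the loops into the $h+2$ passages through each vertex. The number of routings is

$$\binom{h-j+3}{3}(h!)^2\,\frac{(a+1)!}{(h+1)!}\,\frac{(b+1)!}{(h+1)!},$$

which correctly vanishes when $j>h$. The sums of $\chi$ over permutations with $j=0,1,2$ are $4,-8,4$. Since

$$\binom{h+3}3-2\binom{h+2}3+\binom{h+1}3=h+1,$$

this network has

$$\chi(Z)=\frac{4\,(a+1)!\,(b+1)!}{h+1}. \tag{7}$$

*Step 3: the permanent.* We may assume that the row sums $d_i$ and column sums $d'_j$ are positive. Start with the red and blue vertices and their terminals. Add vertices $x_1,\dots,x_r,y_1,\dots,y_r$ and the following arcs:

- an arc $x_i\to y_j$ for each matrix entry equal to one;
- one arc from red to $x_i$, and $d_i-1$ arcs from blue to $x_i$;
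- one arc from $y_j$ to red, and $d'_j-1$ arcs from $y_j$ to blue;
- $t$ arcs in each direction between red and blue.

Call this network $\Gamma_t$. Pairing at all the $x_i$ and $y_j$ creates no closed trail. Let $c_h$ count the pairings for which $h$ of the resulting trails lead from red to blue. Each such pairing leaves a network as in Step 2, with $h+t$ arcs each way, $a=r+t$, and $b=s-r+t$. Hence

$$\chi(Z(\Gamma_t))=4\,(r+t+1)!\,(s-r+t+1)!\sum_{h=0}^r\frac{c_h}{h+t+1}.$$

The Hilbert matrix $(1/(h+t+1))_{0\le h,t\le r}$ is invertible, so the values for $t=0,\dots,r$ determine $c_0$ in polynomial time. When $h=0$, the trails leaving red select a perfect matching, and the remaining pairings are unrestricted. Thus $c_0$ is the permanent multiplied by $\prod_i(d_i-1)!\prod_j(d'_j-1)!$. ∎

The denominator $h+1$ in (7) is the one in the last term of the two-state formula of Calvin and Nakayama (1997). With more states $h$ becomes random, and averages of these reciprocals reveal its entire distribution.

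**Proof of Theorem 1(b).** Choose words $U_1,U_2,T_1,T_2,B,C$. Given a network $\Gamma$ with four inputs and unlabeled vertices, form $D$ by adding paths through new states:

- for $i=1,2$, a path spelling $U_i$ from $v$ to input $i$, and one spelling $T_i$ from output $i$ to $v$;
- a path spelling $B$ from output 3 to input 3;
- a path spelling $C$ from output 4 to input 4.

Also add $m-2$ loops at $v$. Then $\Theta(D)=\ell(Z(\Gamma))$. Here $\ell(\pi)=0$ if $\pi$ has a cycle contained in $\{3,4\}$, and otherwise $\ell(\pi)$ is the sum of $F$ over the resulting words.

Compare $V$ with its coset $\{(134),(243),(123),(142)\}$. Apart from the $m-2$ empty words, the only contributions are:

| Permutation | Words |
|---|---|
| $(13)(24)$ | $U_1BT_1,\quad U_2CT_2$ |
| $(14)(23)$ | $U_1CT_1,\quad U_2BT_2$ |
| $(134)$ | $U_1BCT_1,\quad U_2T_2$ |
| $(243)$ | $U_1T_1,\quad U_2CBT_2$ |

The difference of the two coset sums is therefore

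$$\delta_{U_1,T_1}(B,C)+\delta_{U_2,T_2}(C,B), \tag{8}$$

where

$$\delta_{U,T}(B,C)=F(UBCT)-F(UBT)-F(UCT)+F(UT).$$

If (8) is nonzero for some choice of words, fix that choice. Lemma 1 and (5) then give both lower bounds, since the queried paths have length $O(s)$.

Suppose instead that (8) always vanishes. Then $\delta_{U,T}(B,C)$ does not depend on $U,T$, and its common value $\delta(B,C)$ is antisymmetric. From the definition,

$$\delta(B,C)=\delta_{U,\emptyset}(B,C)=\delta(UB,C)-\delta(U,C),$$

so $\delta$ is additive in its first argument. For letters $a_1,\dots,a_l,a$ it follows that

$$F(a_1\cdots a_la)=F(a_1\cdots a_l)+F(a)-F(\emptyset)+\sum_i\delta(a_i,a).$$

Induction gives (1), with $c=F(\emptyset)$, $\varphi(a)=F(a)-F(\emptyset)$, and $\beta=\delta$. ∎

**Proof of Theorem 1(c).** We reduce degrees by shuffling and then remove crossings, following the plan used for undirected tours by Ge and Štefankovič (2012).

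For $L\ge0$, let $H_L$ be a path $z_0,\dots,z_L$ with arcs in both directions. Attach input and output 1 at $z_0$, and input and output 2 at $z_L$. Each vertex either transmits both arrivals or reflects both. Two reflecting vertices trap a closed trail. One gives the identity, and none gives the transposition. Thus

$$Z(H_L)=(L+1)\,\mathrm{id}+(12). \tag{9}$$

Take a connected digraph $D$ from the preceding proof with $m=2$. Every vertex of indegree $d>2$ is unlabeled and different from $v$. Replace it by $d$ parallel wires. For $j=d,\dots,2$, and within each stage for $i=1,\dots,j-1$, pass wires $i$ and $j$ through a copy of $H_{i-1}$.

The copies are placed in sequence, so their routings can be chosen independently. Under a uniform choice, $H_{i-1}$ exchanges its wires with probability $1/(i+1)$. Stage $j$ therefore puts a uniformly chosen one of the first $j$ trails on wire $j$. All $d!$ pairings arise equally often, and $\Theta$ is multiplied by a known constant. All indegrees are now at most two.

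Draw the new digraph in the plane with polynomially many crossings, say $k$. Replace each crossing by a planar copy of $H_L$, placed so that its transposition reproduces the crossing. By (9), the resulting value of $\Theta$ is a polynomial in $L+1$ of degree at most $k$. Its constant term is the value we want, which we find by interpolation from $L=0,\dots,k$.

Each queried graph is planar with total degree at most four. In polynomial time, a subdivision of it can be embedded in a square grid of polynomial size (Valiant 1981). Subdividing with unlabeled states does not change $\Theta$. ∎

**Proof of Theorem 2(b).** View orders as words using each of the letters $1,\dots,k$ once, and extend $h$ linearly. Write $[B,C]=BC-CB$. Suppose that

$$h\big(U\,[[B_2,B_3],B_4]\,T\big)\ne0 \tag{10}$$

for some words that together use every letter once. Attach to a network a path from $v$ to input 1 whose marked arcs spell $U$, and one from output 1 to $v$ spelling $T$. For $i=2,3,4$, attach a path spelling $B_i$ from output $i$ to input $i$.

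The sum of $h$ over tours is $\ell(Z(\Gamma))$, where $\ell$ vanishes off the 4-cycles. One odd coset of $V$ contains the 4-cycles $(1234),(1432)$, and another contains $(1324),(1423)$. The difference of these coset sums is the left side of (10). Lemma 1 gives hardness.

It remains to show that if (10) never holds, then $h$ is a combination of signs. This is the known description of the identities of the Grassmann algebra (Krakowski and Regev 1973); we include the argument.

Work in the free algebra modulo the ideal generated by all triple commutators. Commutators are then central, and

$$0=[[a,bc],d]=[a,b][c,d]+[a,c][b,d].$$

Thus a product of commutators of letters is alternating in those letters. Sorting a word shows that the orders lie in the span of $2^{k-1}$ elements $b_J$, indexed by sets of even size. Here $b_J$ is the increasing word on the complement of $J$, multiplied by $[j_1,j_2][j_3,j_4]\cdots$, where $J=\{j_1<j_2<\cdots\}$.

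The functional $\operatorname{sgn}_J$ substitutes anticommuting generators for the letters of $J$, substitutes 1 for the others, and takes the top coefficient. It vanishes on the ideal, because commutators in an exterior algebra are central. Moreover, $\operatorname{sgn}_J(b_{J'})=0$ unless $J'\subseteq J$, and $\operatorname{sgn}_J(b_J)=2^{|J|/2}$. The $2^{k-1}$ signs are therefore independent, and they span all functionals on orders that vanish on the ideal. ∎

## 5 THE REGENERATIVE VARIANCE

For a rational-valued reward $g$, let $Y_k(g)$ be its sum over cycle $k$. For a rational-valued cost $f$, put $\hat r=n^{-1}\sum_{i<n}f(X_i)$. Both $n$ and $\hat r$ are determined by $N$. The fully permuted estimators of the $p$th cycle moment and of the time-average variance are

$$\tilde\mu_p=\frac1mE_*\sum_kY_k(g)^p,\qquad \tilde\sigma^2=\frac1nE_*\sum_kY_k(f-\hat r)^2.$$

The second has the same mean as the standard regenerative variance estimator, and has the least variance among estimators with that mean.

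**Corollary 1** *For each fixed integer $p\ge2$, the conclusions of Theorem 1(b) and (c) hold for $\tilde\mu_p$. They also hold for $\tilde\sigma^2$. In both cases the reward or cost may be restricted to vanish outside two states.*

**Proof.** In (8), take all $U_i,T_i$ empty. For $F(w)=|w|^p$ and one-letter words $B,C$, its value is $2(2^p-2)\ne0$.

For the variance, use labels $+1$ and $-1$, let $F$ be the square of their sum, and take $B=(+1)$, $C=(-1)$. Then (8) equals $-4$. Let $f$ equal the label, and zero on unlabeled states. In every queried path the two labeled states are each visited once. Hence $\hat r=0$ and $\tilde\sigma^2=m\tilde\alpha/n$. ∎

## 6 STORAGE AND COMPUTATION COST

We now allow permutations at any set $W$ of visited states containing $v$. Cut the path at its visits to $W$. Each segment becomes an arc $e$ of a digraph $D_W$ on $W$, and carries its total reward $y_e$. The *type* of an arc is its ordered pair of endpoints. Let $q$ be the number of types that occur, so that $|W|\le q$.

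Let $E_W$ average over the tours of $D_W$. This is conditional expectation given the multiset of segments. For $W=\{v,w\}$ it is a further averaging of the estimator of Calvin and Nakayama (1997). When $W$ contains all visited states it is $E_*$.

**Theorem 3** *Fix an integer $p\ge1$. One pass through the path, with $(p+1)q$ accumulators, suffices to determine $E_W\sum_kY_k(g)^p$. This quantity can be computed in $2^{O(q)}n^{1+o(1)}$ arithmetic operations, and in time $2^{O(q)}$ times a polynomial in the input length. For $p\ge2$, under #ETH, the factor $2^{O(q)}$ in the time bound cannot be replaced by $2^{o(q)}$.*

Taking $p=2$ and $g=f-\hat r$ gives the same operation and time bounds for the variance estimator. A direct recursion over count vectors would need $n^{O(q)}$ operations. We avoid it with the next lemma, which adapts the deformation recurrence of Harvey (2015) from coefficient extraction to Gaussian moments.

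Take variables $x_1,\dots,x_q,a_1,\dots,a_r,b_1,\dots,b_r$, with $r\ge1$, and put $d=q+2r$. Fix a nonnegative integer vector $u$ with $k=\sum_{i=1}^q u_i$. Define a linear functional on polynomials by

$$\Lambda(x^{u'}a^\lambda b^{\lambda'})=1\{u'=u,\ \lambda=\lambda'\}\prod_i\lambda_i!.$$

**Lemma 2** *For a cubic form $Q$ with coefficients in $\{0,1\}$, the value $\Lambda(Q^k)$ can be computed in $2^{O(d)}(k+1)^{1+o(1)}$ arithmetic operations, on numbers of length polynomial in $k+d$.*

**Proof.** For a variable $z$, write $\theta_z=z\,\partial/\partial z$. Put $\kappa_z=u_i$ if $z=x_i$, and $\kappa_z=a_ib_i-1$ if $z$ is $a_i$ or $b_i$. Checking monomials gives

$$\Lambda(\theta_zf)=\Lambda(\kappa_zf). \tag{11}$$

If $f$ is homogeneous of degree $\delta$, summing (11) over $z$ gives

$$(\delta-k+2r)\,\Lambda(f)=2\,\Lambda\Big(f\sum_ia_ib_i\Big). \tag{12}$$

Let $\Phi=\sum_zz^5$ and $\Lambda_i(\mu)=\Lambda(\mu\,\Phi^{k-i}Q^i)$. For $i=0,\dots,k$ in turn, we tabulate $\Lambda_i$ on all monomials of degree at most $4d+2$. There are at most $2^{5d+2}$ of them, and the answer is $\Lambda_k(1)$.

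For $i<k$, applying (11) to $\nu\,\Phi^{k-i}Q^{i+1}$ gives

$$5(k-i)\,\Lambda_{i+1}(z^5\nu)=\Lambda_i\big((\kappa_z\nu-\theta_z\nu)Q-(i+1)\nu\,\theta_zQ\big).$$

The argument on the right has degree at most $\deg\nu+5$. Every monomial of degree $4d+1$ or $4d+2$ is divisible by a fifth power. This equation therefore supplies the top two degrees of table $i+1$ from table $i$. Equation (12) supplies the remaining entries in decreasing order of degree. Its left coefficient is positive because here $\delta\ge3k$. Each new table costs $2^{O(d)}$ operations.

For the first table, use $\Lambda_0(\mu)=k!\,[t^k]\Lambda(\mu e^{t\Phi})$. This series factors into one univariate series for each $x_i$ and one for each pair $(a_i,b_i)$. Every coefficient of a factor is zero or an explicit ratio of factorials. Fast multiplication modulo $t^{k+1}$ takes $(k+1)^{1+o(1)}$ operations per factor.

The table entries are integers with $O((k+d)\log(k+d))$ bits. The coefficients of each truncated factor have common denominator $(k!)^2$ and numerators of polynomial length. This gives the bound on number lengths. ∎

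**Proof of Theorem 3.** By the multinomial theorem,

$$\sum_kY_k(g)^p=\sum_{j=1}^p\ \sum_{\substack{p_1+\cdots+p_j=p\\ p_i\ge1}}\binom{p}{p_1,\dots,p_j}\sum_{e_1,\dots,e_j}C(e_1,\dots,e_j)\prod_iy_{e_i}^{p_i}. \tag{13}$$

The arcs in the last sum are distinct, and $C$ indicates that they occur in the stated order within one cycle.

The expectation $E_WC$ depends only on their types $\tau_1,\dots,\tau_j$. For fixed types, inclusion–exclusion expresses the sum of the reward products through the power sums $\sum_{e\text{ of type }\tau}y_e^l$, for $0\le l\le p$. These are the accumulators. It remains to compute $E_WC$ for $O(q^p)$ type sequences.

It is zero if $\tau_i^+=v$ for some $i<j$. Otherwise let $N'_\tau$ count the arcs of type $\tau$ other than $e_1,\dots,e_j$. Let $M$ be the matrix on $W$ with an indeterminate $x_\tau$ in the position of each type and zeros elsewhere. Obtain $M_0$ by setting column $v$ to zero. Put $R=(I-M)^{-1}$ and $R_0=(I-M_0)^{-1}$. The entries of $R$ enumerate all walks, and those of $R_0$ enumerate walks with no step into $v$. Consequently,

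$$E_WC=\frac{m\prod_\tau N'_\tau!}{\operatorname{eul}(D_W)}\,[x^{N'}]\ R_0(v,\tau_1^-)\prod_{i=1}^{j-1}R_0(\tau_i^+,\tau_{i+1}^-)\ R(\tau_j^+,v).$$

The coefficient counts walks with the marked steps in the first cycle. The factorials assign the unmarked arcs, and the factor $m$ accounts for the choice of cycle.

By Cramer's rule, the series has denominator $\det(I-M)\det(I-M_0)^j$. Its numerator is a product of $j+1$ multilinear cofactors. That product has at most $(p+2)^q$ monomials and can be expanded in $2^{O(q)}$ operations. We therefore need $2^{O(q)}$ coefficients of the reciprocal of the denominator, each of total degree at most $n$.

MacMahon's master theorem states that $1/\det(I-M)$ is obtained from $\exp(\sum_{y,z}M_{yz}a_yb_z)$ by replacing $a^\lambda b^{\lambda'}$ with $1\{\lambda=\lambda'\}\prod_y\lambda_y!$. Use $j+1$ copies of the variables $a,b$, and set

$$Q=\sum_\tau x_\tau\Big(a_{\tau^-,0}\,b_{\tau^+,0}+1\{\tau^+\ne v\}\sum_{i=1}^ja_{\tau^-,i}\,b_{\tau^+,i}\Big).$$

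The required coefficient of $x^u$ is then $\Lambda(Q^k)/k!$. There are $q+2(j+1)|W|=O(q)$ variables, so Lemma 2 gives the upper bounds. The lower bound follows from Corollary 1, since $q\le n$. ∎

The constant in the exponent is large, so Theorem 3 is a complexity bound rather than a practical procedure for large $W$.

We finish by allowing many states but restricting their connections. The *transition graph* of a path is the simple undirected graph underlying $D$.

**Theorem 4** *Fix an integer $p\ge2$ and a minor-closed class $\mathcal G$ of graphs. Consider paths whose transition graphs lie in $\mathcal G$. If $\mathcal G$ omits some planar graph, then $\tilde\mu_p$ and $\tilde\sigma^2$ are computable in polynomial time. Otherwise both are #P-hard.*

**Proof.** The second assertion follows from the lattice case of Corollary 1.

In the first case, $\mathcal G$ has bounded treewidth (Robertson and Seymour 1986), and a decomposition of bounded width can be found in linear time (Bodlaender 1996). By (13), it suffices to count routings in which $j\le p$ marked arcs lie on one trail in a given order.

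Add $v$ to every bag. Use the standard rooted form of the decomposition, with root bag $\{v\}$, whose nodes introduce a vertex, introduce an arc, forget a vertex, or join two subtrees. Each arc is introduced once, before either endpoint is forgotten.

At a node, consider pairings at the vertices already forgotten that create no closed trail. They concatenate the introduced arcs into trails with both ends in the bag. Classify a trail by its two ends and its sequence of marked arcs. The *profile* of a pairing records the number of trails in each class. There are boundedly many classes, and hence polynomially many profiles. We tabulate the number of pairings with each profile.

Introducing a vertex changes no counts, introducing an arc shifts the table, and a join convolves two tables. To forget $x$, take a trail ending at $x$ from the first nonempty such class, breaking ties by a fixed rule. Choose its successor among the trails starting at $x$, excluding itself, and concatenate the two. The profile determines both the number of choices in each class and the resulting profile. After $N_x$ repetitions, every admissible pairing at $x$ has been generated exactly once.

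All these updates take polynomial time, and the table at the root gives the required count. ∎

The tractable case includes walks on an interval with bounded jumps and quasi-birth–death chains with a bounded number of phases.

## 7 A NUMERICAL EXAMPLE

Consider the path $v,a,b,a,b,v,a,v$, with $m=2$ and with $a,b$ labeled by their names. Four paths have the same counts. Their cycle words are $\{abab,\ a\}$ or $\{ab,\ aba\}$, each in either order.

For the function of Example 2, the totals are 2 and 1, so $\tilde\alpha=3/4$. Here $N_a=3$, $N_b=2$, $G(a,b)=1$, and $G(b,a)=3/4$. Formula (2) gives $\tfrac12(3-\tfrac32)=3/4$, in agreement.

For the squared number of visits to $b$, the totals are 4 and 2, so $\tilde\mu_2=3/2$. The plug-in value is 2. The identity behind (2) thus fails for the second moment already on three states.
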